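\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\clip}{\mathrm{clip}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\ifx\proof\undefined
\newenvironment{proof}{\par\noindent{\em Proof:\ }}{\hfill$\blacksquare$\par}
\fi

\title{\LARGE \bf Optimal Almost Sure Convergence Rates of\\ Differentially Private Stochastic Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private stochastic gradient descent (DP-SGD) clips each stochastic gradient and adds Gaussian noise. Existing almost sure analyses give the best-iterate rate $o(t^{-\vartheta})$, $\vartheta<1/2$, under directional invariance or uniformly bounded noise. We show that directional invariance is insufficient, and we determine the optimal almost sure rate without either condition. For smooth, possibly non-convex sample losses whose gradients have a $p$-th moment, $1<p\le2$, we construct versions of SGD, heavy ball and Nesterov's method whose average squared gradient norm is $O((\log\log t/t)^{(p-1)/p})$ almost surely. Each step is as private as a step of DP-SGD. One gradient per sample suffices, at the cost of a factor $\sqrt{\log t}$ when $p=2$. Two gradients per sample remove this factor and give the same rate for the last iterate under strong convexity. No locally private method improves the rate, including its iterated logarithm, even on one-dimensional quadratics. The case $p=2$ covers every nonnegative smooth loss with finite mean, with no further assumption on the noise.
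\end{abstract}

\section{Introduction}

A model trained on personal records can reveal those records. When the records arrive in a stream and training has no fixed end, two guarantees are needed. Privacy must hold for the whole run, and convergence must hold for the one trajectory that is actually computed.

Differential privacy (DP \cite{dwork}) formalizes the first requirement, and DP-SGD \cite{abadi} meets it by clipping each gradient at a threshold $q$ and adding noise proportional to $q$. A small threshold creates bias, while a large one creates noise. Under finite variance, the usual bound on the squared gradient norm after $t$ steps of size $\alpha$ has terms of order $1/(\alpha t)$, $\alpha q^2$ and $q^{-2}$. Their product is $1/t$, so no tuning brings that bound below order $t^{-1/3}$.

Clipping bias has been studied extensively. The works \cite{chen20,koloskova} show that a fixed threshold can prevent convergence, and \cite{khah} proves high-probability convergence to a neighborhood under heavy tails. Error feedback removes the bias under boundedness or sub-Gaussian assumptions \cite{dice,islamov}, and symmetric noise permits almost sure rates for non-private clipped SGD \cite{armacki}. Private optimization with heavy tails is treated in \cite{das,asi,lowy}, for a dataset of fixed size held by a trusted curator.

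The closest work is by Mukherjee and Liu. In \cite{ml25}, they state an almost sure best-iterate rate $o(t^{-\vartheta})$, $\vartheta<1/2$, for DP-SGD and its momentum variants under a directional invariance condition. Proposition~\ref{prop:counter} below shows that this condition does not suffice. In \cite{ml26}, they prove the rate when the gradient noise is uniformly bounded by a constant smaller than $q$. They leave open how to relax this toward bounded variance.

This paper removes both conditions and finds the optimal rate. If the sample gradients are Lipschitz and have a $p$-th moment, $1<p\le 2$, we obtain
\begin{equation}\label{eq:main}
\frac1t\sum_{i=1}^t\|\nabla f(x_i)\|^2=O\bigg(\Big(\frac{\log\log t}{t}\Big)^{\frac{p-1}{p}}\bigg)
\end{equation}
almost surely. Theorem~\ref{thm:layer} uses one gradient per record and loses a factor $\sqrt{\log t}$ only at $p=2$. Theorem~\ref{thm:rec} uses two and loses nothing. At $p=2$, both rates are faster than every $t^{-\vartheta}$ with $\vartheta<1/2$, and they hold for the average over all iterates. Theorem~\ref{thm:last} treats the last iterate, and Theorem~\ref{thm:lower} shows that no locally private method improves \eqref{eq:main}.

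Unlike \cite{ml25,ml26}, we modify the clipped update, and we assume smoothness of the sample losses as well as of their mean. For comparison, Proposition~\ref{prop:grow} gives the slower rate that a growing threshold achieves without either change.

\section{Preliminaries and Assumptions}

The records $\xi_1,\xi_2,\dots$ are independent and identically distributed, and $\xi_t$ is used only in step $t$. We use local R\'enyi privacy of order two \cite{mironov,duchiruan}, which includes pure local DP and the Gaussian mechanism.

\begin{definition}[Local Privacy]\label{def:priv}
A method is locally private if it accesses $\xi_t$ only through a message $Y_t\sim\Kc_t(\cdot\mid\xi_t,Y_1,\dots,Y_{t-1})$, and there is a constant $\chi\in(0,\infty)$ such that
\[
D_{\chi^2}\big(\Kc_t(\cdot\mid\xi,y)\,\|\,\Kc_t(\cdot\mid\xi',y)\big)\le\chi
\]
for all $t,\xi,\xi'$ and histories $y$. Here $D_{\chi^2}$ is the chi-square divergence. Outputs at time $t$ are functions of $Y_1,\dots,Y_t$. Any internal randomness is included in the messages.
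\end{definition}

\textbf{Problem statement:} We minimize $f:\Rb^d\to\Rb$ by a locally private method, given jointly measurable stochastic gradients with $\Eb\nabla f(x;\xi)=\nabla f(x)$. We write $g_t=\nabla f(x_t;\xi_t)$, and $\|\cdot\|$ is the Euclidean norm.

\begin{definition}[SGD, SHB and NAG]\label{def:methods}
Fix $\beta\in[0,1)$, a deterministic point $x_0=x_1$, and $v_1=0$. Given step sizes $\alpha_t$ and directions $u_t$, let $v_{t+1}=\beta v_t-\alpha_tu_t$. The stochastic heavy ball and Nesterov's accelerated gradient are
\begin{align*}
\text{SHB:}\quad x_{t+1}&=x_t+v_{t+1},\\
\text{NAG:}\quad x_{t+1}&=x_t+\beta v_{t+1}-\alpha_tu_t.
\end{align*}
Both reduce to SGD when $\beta=0$.
\end{definition}

Following \cite{liuyuan}, put $z_t=x_t+\frac{\beta}{1-\beta}v_t$ for SHB and $z_t=x_t+\frac{\beta^2}{1-\beta}v_t$ for NAG. In both cases,
\begin{equation}\label{eq:z}
z_{t+1}=z_t-\tfrac{\alpha_t}{1-\beta}u_t .
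\end{equation}

\begin{definition}[DP-SGD \cite{abadi}]\label{def:dpsgd}
Let $\clip_q$ be the projection onto the ball of radius $q$ about the origin. DP-SGD and its momentum variants use $u_t=\clip_q(g_t)+q\zeta_t$. Here and below, all vectors denoted by $\zeta$ are independent $\Nc(0,\sigma^2I)$ vectors, with $\sigma>0$ fixed.
\end{definition}

\begin{remark}\label{rem:priv}
Call a message a \emph{Gaussian release} if, after a rescaling determined by the past, it is a vector in a Euclidean unit ball plus $\Nc(0,\sigma^2I)$. A step of DP-SGD is one example. All Gaussian releases have sensitivity at most $2$, so they share the same $(\epsilon,\delta)$-DP guarantees in any dimension. They satisfy Definition~\ref{def:priv} with $\chi=e^{4/\sigma^2}-1$. Since each record enters one message, these guarantees cover the entire infinite run.
\end{remark}

\begin{assumption}[$L$-smoothness]\label{as:smooth}
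$\nabla f$ is $L$-Lipschitz and $f^*:=\inf f>-\infty$.
\end{assumption}

We write $F=1+f-f^*$. Two standard consequences are $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$ and
\begin{equation}\label{eq:compare}
f(y)-f^*\le2(f(x)-f^*)+L\|y-x\|^2 .
\end{equation}

\begin{assumption}[$\mu$-strong convexity]\label{as:sc}
$f$ is $\mu$-strongly convex for some $\mu>0$. In particular,
\begin{equation}\label{eq:pl}
\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*).
\end{equation}
\end{assumption}

\begin{assumption}[Smooth Samples with a $p$-th Moment]\label{as:moment}
The map $\nabla f(\cdot;\xi)$ is $L(\xi)$-Lipschitz, with $\Eb L(\xi)\le L$. For some $p\in(1,2]$ and $A<\infty$, and all $x$,
\[
\Eb\big[\|\nabla f(x;\xi)\|^p+L(\xi)\|\nabla f(x;\xi)\|^{2p-2}\big]\le AF(x).
\]
\end{assumption}

\begin{remark}\label{rem:loss}
Suppose $L(\xi)\le L$. Since $2p-2\le p$, it then suffices to bound the first term, so a bounded central $p$-th moment is enough. If $f=\Eb f(\cdot;\xi)$ is finite and the losses are nonnegative, then $\|\nabla f(x;\xi)\|^2\le2Lf(x;\xi)$. In that case Assumptions~\ref{as:smooth} and~\ref{as:moment} hold automatically with $p=2$.
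\end{remark}

\section{Background and Lemmas on Martingales and Clipping}

Let $\Fc_t$ be generated by all randomness before step $t$, and write $\Eb_t=\Eb[\cdot\mid\Fc_t]$. The letter $C$ denotes deterministic constants, and $K$ denotes finite constants that may depend on the trajectory. Neither depends on time, and both may change between occurrences. We use three classical results.

\begin{proposition}[Robbins--Siegmund \cite{rs}]\label{prop:rs}
Let $U_t,X_t,Z_t\ge0$ be adapted, with $\Eb_tU_{t+1}\le U_t-X_t+Z_t$ and $\sum_tZ_t<\infty$. Then, almost surely, $U_t$ converges and $\sum_tX_t<\infty$.
\end{proposition}

\begin{lemma}[Azuma--Hoeffding]\label{lem:azuma}
Let $X_i=W_i-\Eb_iW_i+c_i\zeta_i$ be $\Fc_{i+1}$-measurable, where $c_i$ is $\Fc_i$-measurable, $\|W_i\|\le c_i$, and $\zeta_i$ is independent of $(\Fc_i,W_i)$. If $\sum_{i\le t}c_i^2\le V$ for a constant $V$, then for $y>0$,
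\[
\Pb\Big(\max_{n\le t}\Big\|\sum_{i\le n}X_i\Big\|^2\ge y\Big)\le2d\,e^{-y/(2d(1+\sigma^2)V)} .
\]
\end{lemma}

Indeed, each coordinate of $X_i$ is conditionally sub-Gaussian with variance proxy $(1+\sigma^2)c_i^2$. The bound follows from the maximal inequality for the exponential supermartingale of each coordinate and sign.

\begin{lemma}[Hardy--Littlewood \cite{stein}]\label{lem:hl}
For $H\in L^2(\Rb)$, let $H^*(y)$ be the supremum of the averages of $|H|$ over intervals containing $y$. Then $\|H^*\|_{L^2}\le C\|H\|_{L^2}$.
\end{lemma}

We next examine the update with a single threshold. Theorem~1 of \cite{ml25} assumes smoothness and the directional invariance condition
\begin{equation}\label{eq:dir}
\Eb\Big\langle\nabla f(x),\frac{\nabla f(x;\xi)}{\|\nabla f(x;\xi)\|}\Big\rangle\ge D\|\nabla f(x)\|,\quad D>0 .
\end{equation}
For $\alpha_t=\Theta(t^{\vartheta-1})$ and $0<\vartheta<1/2$, it asserts that $\min_{i\le t}\Phi_i=o(t^{-\vartheta})$, where
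\[
\Phi_t=(1-\eta_t)\|\nabla f(x_t)\|^2+D\eta_tq\|\nabla f(x_t)\|
\]
and $\eta_t=\Pb(\|g_t\|>q\mid\Fc_t)$. Its proof treats the clipping event as independent of $g_t$. The following variant of the examples in \cite{chen20,koloskova} shows that the conclusion can fail.

\begin{proposition}\label{prop:counter}
Let $d=q=1$ and $f(x;\xi)=(x+\xi)^2/2$, where $\xi$ equals $0,-2,6$ with probabilities $\frac23,\frac14,\frac1{12}$. Then Assumptions~\ref{as:smooth}--\ref{as:moment} and \eqref{eq:dir} hold. For the step sizes above and $x_1\ne0$, DP-SGD satisfies $f'(x_t)\to\frac14$ and $\inf_t\Phi_t>0$ almost surely.
\end{proposition}

\begin{proof}
Since $\Eb\xi=0$, we have $f'(x)=x$, and the assumptions follow from Remark~\ref{rem:loss}. The atom at zero gives \eqref{eq:dir} with $D=\frac23-\frac13$. The function $h(x)=\Eb\,\clip_1(x+\xi)$ is nondecreasing and equals $\frac23(x-\frac14)$ on $[-1,1]$. For $U_t=(x_t-\frac14)^2$,
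\[
\Eb_tU_{t+1}\le U_t-2\alpha_t(x_t-\tfrac14)h(x_t)+(1+\sigma^2)\alpha_t^2 .
\]
By Proposition~\ref{prop:rs}, $U_t$ converges and $\sum_t\alpha_t(x_t-\frac14)h(x_t)<\infty$. As $\sum_t\alpha_t=\infty$, the limit is zero. The Gaussian noise ensures that almost surely no $x_t$ is zero. Hence $\inf_t|x_t|>0$, while $\Phi_t\ge\min\{x_t^2,D|x_t|\}$.
\end{proof}

A growing threshold restores convergence by the usual balance of bias and noise. We record this as a baseline.

\begin{proposition}\label{prop:grow}
Let Assumption~\ref{as:smooth} hold, and let $\Eb\|\nabla f(x;\xi)-\nabla f(x)\|^p\le G^p$ for some $p>1$ and all $x$. Run the methods of Definition~\ref{def:dpsgd} with threshold $q(t)=t^{1/(4p-2)}$ and $\alpha_t=t^{\vartheta-1}$, where $0<\vartheta<\frac{p-1}{2p-1}$. Then $\min_{i\le t}\|\nabla f(x_i)\|^2=o(t^{-\vartheta})$ almost surely.
\end{proposition}

\begin{proof}
Write $a_t=\nabla f(x_t)$. If $\|a_t\|\le q(t)/2$, then $\|\Eb_tu_t-a_t\|\le G^p(q(t)/2)^{1-p}$. Otherwise $\langle a_t,\Eb_tu_t\rangle\ge\|a_t\|(q(t)/2-G)$, because clipping is $1$-Lipschitz. Thus, for large $t$,
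\[
\langle a_t,\Eb_tu_t\rangle\ge\tfrac12\min\{1,\|a_t\|^2\}-Cq(t)^{2-2p}.
\]
Also $\Eb\|u_t\|^2\le Cq(t)^2$, and Minkowski's inequality gives $\Eb\|v_t\|^2\le C\alpha_t^2q(t)^2$. By \eqref{eq:z} and smoothness,
\begin{align*}
\Eb f(z_{t+1})\le{}&\Eb f(z_t)-\tfrac{\alpha_t}2\Eb\min\{1,\|a_t\|^2\}\\
&+C\alpha_tq(t)^{2-2p}+C\alpha_t^2q(t)^2 .
\end{align*}
The last two terms are summable. Hence $\sum_t\alpha_t\min\{1,\|a_t\|^2\}<\infty$ almost surely, and Kronecker's lemma gives the claim.
\end{proof}

For bounded noise, this recovers every exponent $\vartheta<1/2$ of \cite{ml26}. For finite variance it gives only $\vartheta<1/3$.

\section{Almost Sure Rate Analysis under Local Privacy}

From now on, let
\[
\theta=\tfrac{p-1}{p},\qquad\kappa=2p-2,\qquad\lambda_t=\log\log(t+16).
\]
Let $\ell_t$ be either $\lambda_t$ or $\lambda_t\log(t+16)$, as specified in each theorem. Set $s_0=1$ and
\begin{equation}\label{eq:schedule}
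\alpha_t=t^{\theta-1}\ell_t^{-\theta},\quad s_t=s_{t-1}+\alpha_t,\quad\tau_t=s_t^{-1/2}.
\end{equation}
The steps decrease and are at most one. Since $\ell_t$ is slowly varying, integral comparison gives
\begin{gather}
s_t\asymp t\alpha_t=(t/\ell_t)^\theta,\qquad s_t^{2/\kappa}\asymp t\tau_t^2/\ell_t,\label{eq:s}\\
\textstyle\sum_{i\le t}\tau_i\le Ct\tau_t,\qquad\sum_{i\le t}\tau_i^2\le Ct\tau_t^2 .\label{eq:sums}
\end{gather}
Using $\ell_t/\ell_i\le C(t/i)^{1/2}$, we also have
\begin{equation}\label{eq:ratio}
\alpha_i/\alpha_t\le Ct/i\le C(s_t/s_i)^{2/\theta},\qquad1\le i\le t .
\end{equation}
The target rate is $\tau_t^2$. We first give an update that turns a gradient estimate $m_t$ into a direction, and then construct two private estimators.

\subsection{Damped Updates}

Under Assumption~\ref{as:moment}, the estimation error can grow with the objective, so the trajectory must be stabilized. We combine a self-damping gain, in the spirit of AdaGrad step sizes \cite{liorabona}, with a dead zone, as in adaptive control \cite{pn}. Starting from $\rho_1=1$, set
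\begin{equation}\label{eq:damp}
\begin{gathered}
\tilde u_t=\rho_t\,\clip_1(m_t),\qquad u_t=\tilde u_t\mathbf 1\{\|\tilde u_t\|>\tau_t\},\\
\rho_{t+1}=\rho_t-\tfrac12\alpha_t\|u_t\|^2 .
\end{gathered}
\end{equation}
This is post-processing and has no privacy cost.

\begin{lemma}\label{lem:motion}
For every sequence $m_t$, the methods of Definition~\ref{def:methods} with \eqref{eq:schedule} and \eqref{eq:damp} satisfy $0<\rho_t\le1$, $\sum_t\alpha_t\|u_t\|^2\le2$, and
\begin{gather}
\|v_t\|+\|x_t-x_{t-1}\|\le C\alpha_t,\label{eq:speed}\\
\sum_{t\ge1}\frac{\|v_t\|^2+\|x_t-x_{t-1}\|^2}{\alpha_t}\le C.\label{eq:energy}
\end{gather}
\end{lemma}

\begin{proof}
Inductively, $\|u_t\|\le\rho_t\le1$ gives $\rho_{t+1}\ge\rho_t/2>0$. Telescoping gives $\sum_t\alpha_t\|u_t\|^2\le2$. Both $\|v_t\|$ and $\|x_t-x_{t-1}\|$ are at most
\[
S_t:=2\sum_{i<t}\beta^{t-1-i}\alpha_i\|u_i\| .
\]
By \eqref{eq:ratio}, $\alpha_i\le C(1+t-i)\alpha_t$, which proves \eqref{eq:speed}. With the Cauchy--Schwarz inequality, it also gives
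\[
S_t^2/\alpha_t\le C\sum_{i<t}(1+t-i)\beta^{t-1-i}\alpha_i\|u_i\|^2 .
\]
Summing over $t$ proves \eqref{eq:energy}.
\end{proof}

Let $\bar F_n=\max_{t\le n}F(x_t)$. We say that a trajectory has the \emph{tracking property} if there are $B\in[1,\infty)$ and $r_t\ge0$ such that, for all $t$ and $n$,
\begin{equation}\label{eq:track}
\begin{gathered}
\|m_t-\nabla f(x_t)\|\le B\bar F_t\tau_t+r_t,\\
\textstyle\sum_{t\le n}\alpha_tr_t^2\le B^2\bar F_n^2 .
\end{gathered}
\end{equation}
The next lemma is deterministic.

\begin{lemma}\label{lem:path}
Let Assumption~\ref{as:smooth} hold. On a trajectory with the tracking property, $\sup_n\bar F_n<\infty$, $f(z_t)$ converges, and $\rho_\infty:=\lim_t\rho_t>0$. Moreover, there are $b_t\ge0$ with
\begin{equation}\label{eq:envelope}
\|\nabla f(x_t)\|^2\le K\tau_t^2+b_t,\qquad\sum_t\alpha_tb_t<\infty .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:damp}, $\langle m_t,u_t\rangle\ge\|u_t\|^2/\rho_t$ and $\tau_t\|u_t\|\le\|u_t\|^2$. Also $\|\nabla f(z_t)-\nabla f(x_t)\|\le C\|v_t\|$. Smoothness, \eqref{eq:z} and \eqref{eq:track} therefore give
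\begin{equation}\label{eq:descent}
(1-\beta)\big(F(z_{t+1})-F(z_t)\big)\le-\frac{\alpha_t\|u_t\|^2}{\rho_t}+R_t,
\end{equation}
where
\[
R_t=(B\bar F_t+C)\alpha_t\|u_t\|^2+\alpha_t\|u_t\|(r_t+C\|v_t\|).
\]
Let $\delta_j^2=\sum_{t\ge j}\alpha_t\|u_t\|^2$. By Lemma~\ref{lem:motion}, $\delta_j\le\sqrt2$, $\delta_j\to0$, and $\sum_t\alpha_t\|v_t\|^2\le C$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:R}
\sum_{t=j}^nR_t\le CB\delta_j\bar F_n .
\end{equation}
Sum \eqref{eq:descent} and use \eqref{eq:compare} and \eqref{eq:speed}. For a constant $C_0$ and all $n\ge j$,
\[
F(x_{n+1})\le2F(z_j)+C_0+C_0B\delta_j\bar F_n .
\]
Fix $j$ with $C_0B\delta_j\le\frac12$. By induction, $\bar F_n\le\max\{\bar F_j,4F(z_j)+2C_0\}$ for all $n$.

Now \eqref{eq:R} gives $\sum_tR_t<\infty$. As $F\ge1$, \eqref{eq:descent} shows that $F(z_t)$ converges and $\sum_t\alpha_t\|u_t\|^2/\rho_t<\infty$. Consequently,
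\[
\rho_\infty=\prod_t\Big(1-\frac{\alpha_t\|u_t\|^2}{2\rho_t}\Big)>0 .
\]
Finally, $\|\tilde u_t\|\le\|u_t\|+\tau_t$, so
\begin{align*}
\min\{1,\|\nabla f(x_t)\|\}&\le\|\clip_1(m_t)\|+\|m_t-\nabla f(x_t)\|\\
&\le K(\tau_t+\|u_t\|+r_t).
\end{align*}
The gradients $\nabla f(x_t)$ are bounded because $F(x_t)$ is. Thus \eqref{eq:envelope} holds with $b_t=K(\|u_t\|^2+r_t^2)$.
\end{proof}

\subsection{Layered Clipping}

The first estimator splits each gradient by dyadic magnitude, a classical device for heavy tails. It tracks each part with a moving average, as \cite{grw} does for the whole gradient. A high layer needs more privacy noise. However, few samples reach it, so its mean varies slowly with $x$ and can be averaged for longer.

Fix $q>0$. For $k\ge0$, let $q_k=2^kq$, $w_k=2^{-\kappa k}$, and
\[
T_k(g)=\min\{1,(2-2\|g\|/q_k)_+\}\,g,\quad\psi_k=T_k-T_{k-1},
\]
with $T_{-1}=0$. Layer $k$ becomes active at the first time $t_k\ge1$ with $w_ks_{t_k}\ge1$. Put $m_{k,t}=0$ for $t<t_k$. For $t\ge t_k$, set
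\begin{equation}\label{eq:layer}
\begin{aligned}
Y_{k,t}&=\psi_k(g_t)+q_k\zeta_{k,t},\\
m_{k,t}&=(1-w_k\alpha_t)m_{k,t-1}+w_k\alpha_tY_{k,t}.
\end{aligned}
\end{equation}
The estimate is $m_t=\sum_km_{k,t}$. Only $O(\log t)$ layers are active at time $t$, and neither $L$ nor $A$ needs to be known.

\begin{lemma}\label{lem:layers}
For every $g\in\Rb^d$,
\begin{equation}\label{eq:sens}
\textstyle\sum_k\|\psi_k(g)\|^2/q_k^2\le1 .
\end{equation}
Under Assumption~\ref{as:moment}, the means $h_k(x)=\Eb\psi_k(\nabla f(x;\xi))$ satisfy $\sum_kh_k=\nabla f$ and
\begin{gather}
\|h_k(x)\|\le CF(x)\sqrt{w_k},\label{eq:size}\\
\sum_k\frac{\|h_k(y)-h_k(x)\|}{w_k}\le C\|y-x\|\max_{[x,y]}F.\label{eq:lip}
\end{gather}
\end{lemma}

\begin{proof}
We have $\psi_k(g)=\varphi_k(g)g$, with weights $\varphi_k\ge0$ that sum to one. The weight $\varphi_k$ vanishes when $\|g\|\ge q_k$. Thus $\|\psi_k(g)\|/q_k\le\varphi_k(g)$, which proves \eqref{eq:sens}. Dominated convergence gives $\sum_kh_k=\nabla f$.

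For $k\ge1$, $\psi_k$ vanishes outside the closed annulus $\mathcal A_k=\{q_k/4\le\|g\|\le q_k\}$. Hence $\|h_k(x)\|\le AF(x)(q_k/4)^{1-p}$. Together with $\|h_0\|\le q$, this proves \eqref{eq:size}.

The radial derivative of $T_k$ lies in $[-2,1]$ and its tangential derivatives lie in $[0,1]$. So $\psi_k$ is $4$-Lipschitz, and the term $k=0$ in \eqref{eq:lip} is at most $4L\|y-x\|$. Let $G(a)=\nabla f(x+a(y-x);\xi)$. For $k\ge1$, the function $\psi_k\circ G$ is Lipschitz, and it is locally zero wherever $G(a)\notin\mathcal A_k$. Therefore
\begin{multline*}
\|\psi_k(G(1))-\psi_k(G(0))\|\\
\le4L(\xi)\|y-x\|\int_0^1\mathbf 1\{G(a)\in\mathcal A_k\}\,da .
\end{multline*}
A point lies in at most three annuli, so
\[
\textstyle\sum_{k\ge1}w_k^{-1}\mathbf 1\{g\in\mathcal A_k\}\le3(4\|g\|/q)^\kappa .
\]
Summing over $k$ and taking expectations proves \eqref{eq:lip}.
\end{proof}

\begin{theorem}[One Gradient per Record]\label{thm:layer}
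Let Assumptions~\ref{as:smooth} and~\ref{as:moment} hold, and fix any $q,\sigma>0$. Run SGD, SHB or NAG with \eqref{eq:schedule}, \eqref{eq:damp} and \eqref{eq:layer}. Take $\ell_t=\lambda_t$ if $p<2$, and $\ell_t=\lambda_t\log(t+16)$ if $p=2$. Then each message is a Gaussian release and, almost surely,
\begin{equation}\label{eq:rate}
\frac1t\sum_{i=1}^t\|\nabla f(x_i)\|^2=O\Big((\ell_t/t)^{\frac{p-1}{p}}\Big).
\end{equation}
If Assumption~\ref{as:sc} also holds, the same bound applies to $\frac1t\sum_{i\le t}(f(x_i)-f^*)$ and to $f(\bar x_t)-f^*$, where $\bar x_t=\frac1t\sum_{i\le t}x_i$.
\end{theorem}

\begin{proof}
By \eqref{eq:sens}, the vector $(Y_{k,t}/q_k)_{k:\,t_k\le t}$ is a Gaussian release. We verify the tracking property. Define
\begin{gather*}
\Pi_k(i,t)=\prod_{j=i+1}^t(1-w_k\alpha_j)\le e^{-w_k(s_t-s_i)},\\
a_{k,i,t}=w_k\alpha_i\Pi_k(i,t).
\end{gather*}
Telescoping gives $\sum_{i=t_k}^ta_{k,i,t}\le1$. For an active layer, unrolling \eqref{eq:layer} yields
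\begin{align}
m_{k,t}&-h_k(x_t)=-\Pi_k(t_k-1,t)\,h_k(x_{t_k-1})\nonumber\\
&+\sum_{i=t_k}^t\Pi_k(i-1,t)\big(h_k(x_{i-1})-h_k(x_i)\big)\nonumber\\
&+\sum_{i=t_k}^ta_{k,i,t}\big(Y_{k,i}-h_k(x_i)\big).\label{eq:decomp}
\end{align}
We call these terms the initialization error, the lag and the noise. An inactive layer has only the initialization error $-h_k(x_t)$.

\textbf{Initialization.} We have $w_ks_{t_k-1}\le1$, and $w_ks_t<1$ for inactive layers. By \eqref{eq:size}, the norms of all initialization errors sum to at most
\[
C\bar F_t\sum_k\sqrt{w_k}\,e^{1-w_ks_t}\le C\bar F_t\tau_t .
\]
The last step holds because $w_k$ is geometric, so that $\sum_k\sqrt{w_ks}\,e^{-w_ks}$ is bounded uniformly in $s>0$.

\textbf{Lag.} Let $\Delta_{k,i}=\|h_k(x_i)-h_k(x_{i-1})\|$. By \eqref{eq:lip}, \eqref{eq:compare} and \eqref{eq:speed},
\begin{equation}\label{eq:Delta}
\textstyle\sum_k\Delta_{k,i}/w_k\le C\bar F_i\|x_i-x_{i-1}\|.
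\end{equation}
The total lag has norm at most
\[
H_t:=\sum_{i\le t}\sum_ke^{-w_k(s_t-s_{i-1})}\Delta_{k,i}<\infty .
\]
Fix $n$. Let $H:\Rb\to\Rb$ equal $H_t$ on $(s_{t-1},s_t]$ for $t\le n$, and zero elsewhere. Let $M_i$ be the infimum of $H^*$ over $(s_{i-1},s_i]$. For $0<w\le1$,
\begin{align*}
\sum_{t=i}^n\alpha_tH_t&\,we^{-w(s_t-s_{i-1})}\le\int_0^\infty we^{-wa}H(s_{i-1}+a)\,da\\
&\le\sum_{j\ge1}e^{1-j}w\int_0^{j/w}H(s_{i-1}+a)\,da\\
&\le M_i\sum_{j\ge1}je^{1-j}\le3M_i .
\end{align*}
Here each interval $[s_{i-1},s_{i-1}+j/w]$ contains $(s_{i-1},s_i]$, since $\alpha_i\le1$. Now expand one factor $H_t$ in $\|H\|_{L^2}^2=\sum_{t\le n}\alpha_tH_t^2$. By \eqref{eq:Delta}, \eqref{eq:energy} and Lemma~\ref{lem:hl},
\begin{align*}
\|H\|_{L^2}^2&\le3\sum_{i\le n}M_i\sum_k\Delta_{k,i}/w_k\\
&\le C\bar F_n\sum_{i\le n}M_i\|x_i-x_{i-1}\|\\
&\le C\bar F_n\Big(\sum_{i\le n}\alpha_iM_i^2\Big)^{1/2}\le C\bar F_n\|H\|_{L^2}.
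\end{align*}
Thus $\sum_{t\le n}\alpha_tH_t^2\le C\bar F_n^2$.

\textbf{Noise.} Let $N_t$ be the sum of the last term of \eqref{eq:decomp} over active layers. Fix $t$ and put $c_i^2=\sum_{k:\,t_k\le i}a_{k,i,t}^2q_k^2$, which is deterministic. By \eqref{eq:sens} and the Cauchy--Schwarz inequality,
\[
\Big\|\sum_{k:\,t_k\le i}a_{k,i,t}\psi_k(g_i)\Big\|\le c_i .
\]
The Gaussian contribution of step $i$ has covariance $c_i^2\sigma^2I$. Hence Lemma~\ref{lem:azuma} applies with $V_t=\sum_{i\le t}c_i^2$.

For $t_k\le i\le t$ we have $w_k\ge1/s_i$. By \eqref{eq:ratio},
\[
a_{k,i,t}\le Cw_k\alpha_t(s_t/s_i)^{2/\theta}e^{1-s_t/s_i}\le Cw_k\alpha_t .
\]
Since $\sum_ia_{k,i,t}\le1$, it follows that
\[
V_t\le C\alpha_t\sum_{k:\,2^{\kappa k}\le s_t}2^{(2-\kappa)k}.
\]
The sum is $O(s_t^{2/\kappa-1})$ if $p<2$ and $O(\log(t+16))$ if $p=2$. In both cases, \eqref{eq:s} and the choice of $\ell_t$ give $V_t\le C\tau_t^2/\lambda_t$. So there is a constant $C_1$ with
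\[
\Pb(\|N_t\|^2\ge y)\le2d\,e^{-y\lambda_t/(C_1\tau_t^2)} .
\]
Put $\nu_t=(\|N_t\|^2-2C_1\tau_t^2)_+^{1/2}$. Integrating the tail gives
\[
\alpha_t\Eb\nu_t^2\le C\alpha_t\tau_t^2e^{-2\lambda_t}\le\frac{C}{t\log^2(t+16)} .
\]
Therefore $\sum_t\alpha_t\nu_t^2<\infty$ almost surely, and $\|N_t\|\le C\tau_t+\nu_t$. The three estimates prove \eqref{eq:track} almost surely, with $r_t=H_t+\nu_t$.

\textbf{Non-Convex Case.} Lemma~\ref{lem:path} gives \eqref{eq:envelope}. By Kronecker's lemma, $\alpha_t\sum_{i\le t}b_i\to0$. Using \eqref{eq:s} and \eqref{eq:sums},
\[
\frac1t\sum_{i\le t}\|\nabla f(x_i)\|^2\le K\tau_t^2+o\Big(\frac1{t\alpha_t}\Big)=O\big((\ell_t/t)^\theta\big).
\]

\textbf{Strongly Convex Case.} Apply \eqref{eq:pl} to each term of \eqref{eq:rate}, and then use Jensen's inequality.
\end{proof}

\subsection{Recursive Clipping}

If a record can be evaluated at two points, the extra factor at $p=2$ disappears. We use the recursive momentum estimator of \cite{storm}; private variance reduction of this kind appears in \cite{tran,arora}. Let $Q_t=qs_t^{1/\kappa}$ and
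\begin{equation}\label{eq:rec}
\begin{aligned}
G_t&=t\nabla f(x_t;\xi_t)-(t-1)\nabla f(x_{t-1};\xi_t),\\
c_t&=Q_t+(t-1)L\|x_t-x_{t-1}\|,\\
Y_t&=\clip_{c_t}(G_t)+c_t\zeta_t,\qquad m_t=\tfrac1t\textstyle\sum_{i\le t}Y_i .
\end{aligned}
\end{equation}
The thresholds $c_t$ are random, but \eqref{eq:energy} bounds the sum of their squares deterministically.

\begin{theorem}[Two Gradients per Record]\label{thm:rec}
Let Assumptions~\ref{as:smooth} and~\ref{as:moment} hold with $L(\xi)\le L$. Run SGD, SHB or NAG with \eqref{eq:schedule}, \eqref{eq:damp} and \eqref{eq:rec}, taking $\ell_t=\lambda_t$. Then all conclusions of Theorem~\ref{thm:layer} hold with this $\ell_t$. In particular, \eqref{eq:main} holds for every $p\in(1,2]$.
\end{theorem}

\begin{proof}
Past messages determine $c_t$, so $Y_t$ is a Gaussian release. Since $\sum_{i\le t}\Eb_iG_i=t\nabla f(x_t)$,
\[
t\big(m_t-\nabla f(x_t)\big)=Z_t+\sum_{i\le t}\Eb_i[\clip_{c_i}(G_i)-G_i],
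\]
where $Z_t=\sum_{i\le t}(Y_i-\Eb_iY_i)$. Smoothness of the samples gives $\|G_i\|\le\|g_i\|+c_i-Q_i$. Hence
\[
\|\clip_{c_i}(G_i)-G_i\|\le(\|g_i\|-Q_i)_+\le\|g_i\|^pQ_i^{1-p}.
\]
As $Q_i^{1-p}=q^{1-p}\tau_i$, Assumption~\ref{as:moment} and \eqref{eq:sums} bound the sum of the biases by $C\bar F_tt\tau_t$.

Next, by \eqref{eq:energy}, \eqref{eq:s} and $\kappa\le2$,
\begin{align*}
\sum_{i\le t}c_i^2&\le2tQ_t^2+C\max_{i\le t}i^2\alpha_i\\
&\le Ct\big(s_t^{2/\kappa}+s_t\big)\le Ct^2\tau_t^2/\lambda_t .
\end{align*}
For a large enough constant $C_2$, Lemma~\ref{lem:azuma} gives
\[
\Pb\Big(\max_{n\le t}\|Z_n\|\ge C_2t\tau_t\Big)\le2d\,e^{-2\lambda_t}.
\]
This is summable along $t=2^j$. Since $\tau_t$ decreases, the Borel--Cantelli lemma gives $\|Z_t\|\le Kt\tau_t$ for all $t$, almost surely. Thus \eqref{eq:track} holds with $r_t=0$. The last two steps of the proof of Theorem~\ref{thm:layer} apply unchanged.
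\end{proof}

\section{Last-Iterate Analysis}

A bound on averages allows occasional large gradients. We exclude them with the classical oscillation argument \cite{bt}. The recursive estimator is accurate at every step, which also gives a rate.

\begin{theorem}[Last Iterate]\label{thm:last}
In the setting of Theorem~\ref{thm:layer} or~\ref{thm:rec}, $f(x_t)$ converges and $\nabla f(x_t)\to0$ almost surely. In the setting of Theorem~\ref{thm:rec}, if \eqref{eq:pl} holds, then almost surely
\[
f(x_t)-f^*=O\Big((\log\log t/t)^{\frac{p-1}{p}}\Big).
\]
\end{theorem}

\begin{proof}
Fix a trajectory with the tracking property.

\textbf{Non-Convex Case.} By Lemma~\ref{lem:path}, $f(z_t)$ converges and the gradients are bounded. Since $z_t-x_t\to0$, $f(x_t)$ converges too. By \eqref{eq:speed}, there is a constant $C_3$ with
\[
\|\nabla f(x_t)-\nabla f(x_n)\|\le C_3(s_t-s_n),\qquad t\ge n .
\]
Suppose $\|\nabla f(x_n)\|\ge2\varepsilon>0$ for infinitely many $n$. For such $n$, we have $\|\nabla f(x_t)\|\ge\varepsilon$ whenever $0\le s_t-s_n\le\varepsilon/C_3$. If $n$ is large, \eqref{eq:envelope} gives $b_t\ge\varepsilon^2/2$ at these times, and their step sizes sum to at least $\varepsilon/(2C_3)$. This contradicts $\sum_{t\ge n}\alpha_tb_t\to0$.

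\textbf{Rate under \eqref{eq:pl}.} Here $r_t=0$ and $\|z_t-x_t\|\le C\alpha_t\le C\tau_t$. Thus $\|m_t-\nabla f(z_t)\|\le K\tau_t$ and $m_t\to0$. For large $t$, the clipping in \eqref{eq:damp} is inactive, so
\[
\|u_t-\rho_t\nabla f(z_t)\|\le K\tau_t .
\]
Smoothness, \eqref{eq:z} and Young's inequality then give, for large $t$,
\[
f(z_{t+1})\le f(z_t)-\tfrac{\rho_\infty}{4}\alpha_t\|\nabla f(z_t)\|^2+K\alpha_t\tau_t^2 .
\]
With $U_t=f(z_t)-f^*$ and $c=\mu\rho_\infty/2$, \eqref{eq:pl} yields
\[
U_{t+1}\le(1-c\alpha_t)U_t+K\alpha_t\tau_t^2 .
\]
For large $t$, we also have $c\alpha_t\le1$ and
\[
\tau_{t+1}^2=(1-\alpha_{t+1}/s_{t+1})\tau_t^2\ge(1-c\alpha_t/2)\tau_t^2 .
\]
So for any $K'\ge2K/c$, the bound $U_t\le K'\tau_t^2$ passes from $t$ to $t+1$. Hence $U_t=O(\tau_t^2)$, and \eqref{eq:compare} transfers this bound to $x_t$.
\end{proof}

\section{Lower Bound Analysis}

For a fixed sample size $t$, locally private mean estimation under a $p$-th moment has minimax squared error of order $t^{-(p-1)/p}$ \cite{djw}. The hard distribution there changes with $t$. An almost sure lower bound needs one distribution for the whole run, and it must also produce the iterated logarithm. We combine the private contraction argument of \cite{djw,duchiruan} with Baire's theorem and a change of measure over disjoint events. The last idea comes from sequential testing \cite{farrell}; see \cite{chen25} for time-uniform bounds for non-private SGD.

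\begin{theorem}[Optimality]\label{thm:lower}
Let $p\in(1,2]$, and let $\gamma_t>0$ be deterministic with $\gamma_t=o((\lambda_t/t)^{(p-1)/p})$. Consider any locally private method with outputs $\hat x_t\in\Rb$. There is a distribution with $\Eb|\xi|^p<\infty$ such that, for $f(x;\xi)=x^2/2-\xi x$,
\[
\limsup_{t\to\infty}\frac{|f'(\hat x_t)|^2}{\gamma_t}=\infty\quad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
Let $\mathcal P$ be the set of probability measures on $\Rb$ with a finite $p$-th moment. It is complete in the metric $\int(1+|\xi|^p)\,d|P-P'|$. Write $\bar\xi(P)$ for the mean of $P$, so that $f'(x)=x-\bar\xi(P)$. Write $\Pb_P$ for the law of the messages. Put
\[
\omega_t=\sup_{i\ge t}\big(\gamma_i(i/\lambda_i)^\theta\big)^{1/4},\qquad\varepsilon_t=\omega_t(\lambda_t/t)^{\theta/2}.
\]
Then $\omega_t\downarrow0$ and $\gamma_t\le\omega_t^2\varepsilon_t^2$. For $T\ge1$ and $\delta\in(0,1]$, let $\mathcal C_{T,\delta}$ consist of those $P\in\mathcal P$ with
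\[
\Pb_P\big(|\hat x_t-\bar\xi(P)|\le\varepsilon_t\text{ for all }t\ge T\big)\ge\delta .
\]
We show that each such set is closed and has empty interior. Baire's theorem then gives a $P$ outside $\mathcal C_{T,1/m}$ for all positive integers $T,m$. For this $P$, almost surely $|f'(\hat x_t)|>\varepsilon_t$ infinitely often, which proves the theorem.

\textbf{Closedness.} Let $P_j\to P$ with $P_j\in\mathcal C_{T,\delta}$. The means converge, and the laws of the first $n$ messages converge in total variation. Hence, for all $n\ge T$ and $a>0$,
\[
\Pb_P\big(|\hat x_t-\bar\xi(P)|\le\varepsilon_t+a\text{ for }T\le t\le n\big)\ge\delta .
\]
Letting $a\downarrow0$ and $n\to\infty$ gives $P\in\mathcal C_{T,\delta}$.

\textbf{Empty Interior.} Suppose $P_0$ is an interior point. For large $j$, define
\begin{gather*}
n_j=2^{j^2},\qquad\pi_j^2=\frac{\delta\log j}{\chi n_j},\qquad a_j=\bar\xi(P_0)+\frac{4\varepsilon_{n_j}}{\pi_j}.
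\end{gather*}
Let $P_j$ draw $a_j$ with probability $\pi_j$, and otherwise draw from $P_0$. Then $\bar\xi(P_j)=\bar\xi(P_0)+4\varepsilon_{n_j}$. Since $\lambda_{n_j}\asymp\log j$, we have $\varepsilon_{n_j}=o(\pi_j^\theta)$, and therefore $\pi_j|a_j|^p\to0$. Thus $P_j\to P_0$, and $P_j\in\mathcal C_{T,\delta}$ for large $j$. The event
\[
E_j=\big\{|\hat x_t-\bar\xi(P_j)|\le\varepsilon_t\text{ for }T\le t\le n_j\big\}
\]
then satisfies $\Pb_{P_j}(E_j)\ge\delta$.

For large indices, these events are pairwise disjoint. Indeed, $\varepsilon_{n_{j+1}}/\varepsilon_{n_j}\to0$, so $|\bar\xi(P_i)-\bar\xi(P_j)|\ge3\varepsilon_{n_i}$ for $j>i$ and $i$ large. The point $\hat x_{n_i}$ cannot be within $\varepsilon_{n_i}$ of both means.

Given a history, let $\Kc^P$ be the law of the next message when the record has law $P$, and let $\Kc^a$ be its law when the record is $a$. By convexity of $D_{\chi^2}$ and Definition~\ref{def:priv},
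\begin{align*}
D_{\mathrm{KL}}(\Kc^{P_j}\|\Kc^{P_0})&\le D_{\chi^2}(\Kc^{P_j}\|\Kc^{P_0})\\
&=\pi_j^2D_{\chi^2}(\Kc^{a_j}\|\Kc^{P_0})\le\chi\pi_j^2 .
\end{align*}
By the chain rule, the Kullback--Leibler divergence between the laws of the first $n_j$ messages is at most $\delta\log j$. Data processing for the indicator of $E_j$ gives
\[
\delta\log j\ge\delta\log\frac1{\Pb_{P_0}(E_j)}-\log2 .
\]
Hence $\Pb_{P_0}(E_j)\ge2^{-1/\delta}/j$. These probabilities have an infinite sum, which contradicts disjointness.
\end{proof}

\begin{remark}
This instance satisfies Assumptions~\ref{as:smooth}--\ref{as:moment} with $L(\xi)=L=\mu=1$, and it embeds in the first coordinate of any $\Rb^d$. For $p=2$, one may use the nonnegative loss $(x-\xi)^2/2$. Since $f-f^*=|f'|^2/2$, the rate in Theorem~\ref{thm:last} is optimal. Taking $\hat x_t=\bar x_t$ and using $|f'(\bar x_t)|^2\le\frac1t\sum_{i\le t}|f'(x_i)|^2$ shows that \eqref{eq:main} is optimal. The lower bound does not cover a best iterate chosen with knowledge of $f$, since that choice is not a private output.
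\end{remark}

\section{Conclusion}

For smooth sample losses with a $p$-th gradient moment, $1<p\le2$, the optimal almost sure rate of locally private optimization is $(\log\log t/t)^{(p-1)/p}$. It is the same for non-convex objectives as for one-dimensional quadratics. Damped versions of SGD, SHB and NAG attain it without restarts, with the privacy guarantee of one DP-SGD step, and without any directional, symmetry or boundedness condition on the noise.

Some questions are left unanswered. With one gradient per record and $p=2$, our upper and lower bounds differ by a factor $\sqrt{\log t}$. We have not determined the optimal rate for $p>2$, or when only the mean loss is smooth. Finally, the constants in our rates depend on the trajectory, and their sharp dependence on $\sigma$ and $d$ remains to be found.

\end{document}
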